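# Conditions for uniform linear convergence of nonmonotone line search methods with variable sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone line search method of Krejić and Krklec Jerinkić minimizes a sample average of size $N_{max}$ using subsamples that may grow or shrink. It is known to converge R-linearly for strongly convex problems and gradient-related directions, but the known estimate starts only once the full sample is in permanent use. We prove an explicit estimate that contains this theorem and remains valid while the sample size changes. It requires the Polyak–Łojasiewicz inequality for the full average and a condition relating the sampling error to the predicted decrease.

We then consider independent samples and smooth strongly convex problems with locally bounded data and nondegenerate variance. Almost surely, for large $N_{max}$, the error is at most $C\vartheta^k$ at every iteration $k$, with $C$ and $\vartheta<1$ independent of $N_{max}$, provided that the confidence quantile is a sufficiently large multiple of $\sqrt{\ln\ln N_{max}}$. This order is sharp in the worst case over gradient-related directions. With a fixed quantile the method can stall for a number of iterations proportional to $N_{max}$. A shift of the stored function values, which needs no extra evaluations, gives the uniform estimate for every fixed quantile if the initial sample is large enough.

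**Key words:** nonmonotone line search, sample average approximation, variable sample size, linear convergence, law of the iterated logarithm

## 1 Introduction

We are interested in minimizing $\mathbb E[F(x,\xi)]$ through its sample average approximation. A sample $\xi_1,\dots,\xi_{N_{max}}$ is drawn once, and the problem to be solved is

$$\min_{x\in\mathbb R^n}\ \phi(x):=\hat f_{N_{max}}(x),\qquad \hat f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i).\tag{1}$$

A variable sample size method works at iteration $k$ with a cheaper function $\hat f_{N_k}$. Bastin, Cirillo and Toint [2] chose $N_k$ by comparing the predicted decrease with the width of a confidence interval, so that $N_k$ can move in both directions. This idea was adapted to line searches in [11]. Krejić and Krklec Jerinkić [12] combined it with the nonmonotone rules of Grippo, Lampariello and Lucidi [8], Zhang and Hager [19], and Li and Fukushima [15].

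Their main result [12, Theorem 4.3] is R-linear convergence when every $F(\cdot,\xi)$ is strongly convex. The proof shows that $N_k=N_{max}$ from some iteration on, and then follows the fixed-sample arguments of [5, 19]. The resulting constants depend on that iteration, for which no bound is given. Thus the theorem says nothing about the phase in which the sample size varies. The discussion following it in [12] regards a more precise estimate as unlikely.

For a fixed objective, rates for both nonmonotone rules are now available under the Kurdyka–Łojasiewicz property [17, 18]. For sampled objectives, linear rates are known under prescribed sample growth [6], under an exact gradient accuracy test [4], and for estimates that are accurate with a fixed conditional probability [16]. A schedule related to that of [12] is shown to converge almost surely with unbounded samples in [13].

Three further results are closest to ours. Bellavia, Krklec Jerinkić and Malaspina [3, Theorem 3.3] bound the error at all iterations for the Li–Fukushima rule, and obtain a linear rate by assuming that the sampling errors decay R-linearly. Galli, Rauhut and Schmidt [7] obtain linear rates for a stochastic Zhang–Hager rule under interpolation, with a restricted averaging weight. Jastrzębski [10] obtains a linear rate in expectation for an adaptive sample size, with a constant step and fresh samples. These results do not cover the method of [12], which reuses one sample and compares averages over subsamples of different sizes.

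In this paper we ask when that method converges linearly from the first iteration, uniformly in $N_{max}$. The obstacle is that stored averages over about $N$ terms can differ by an amount of order $\sqrt{\ln\ln N/N}$, while the schedule keeps the predicted decrease at the order $1/\sqrt N$. The line search can then repeatedly accept steps that undo its progress.

Section 2 states the algorithms. In Section 3 we prove an estimate for an arbitrary sample, valid whenever the sampling error is a small fraction of the predicted decrease. It contains [12, Theorem 4.3]. Section 4 treats independent samples and strongly convex problems with locally bounded data and nondegenerate variance. There we show that, for large $N_{max}$, a confidence quantile of order $\sqrt{\ln\ln N_{max}}$ gives a uniform linear rate, and that a smaller order fails in the worst case. In Section 5 we remove the condition on the quantile, for large initial samples, by shifting the stored values.

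## 2 The algorithms

The method in this section is that of [12], with descent directions. We write $g_k=\nabla\hat f_{N_k}(x_k)$, $\phi^*=\inf\phi$ and $e_k=\phi(x_k)-\phi^*$. Fix $\eta,\beta\in(0,1)$ and numbers $\varepsilon_k\ge0$ with $\varepsilon=\sum_k\varepsilon_k<\infty$. Given a direction $p_k$, the step $\alpha_k$ is the largest of $1,\beta,\beta^2,\dots$ such that

$$\hat f_{N_k}(x_k+\alpha_kp_k)\le\tilde C_k+\varepsilon_k-\eta m_k,\qquad m_k=-\alpha_kp_k^Tg_k.\tag{2}$$

It is convenient to define the reference value for an arbitrary real sequence $v=(v_j)$. The *max rule* with memory $M\ge1$ is

$$R_k(v)=\max\{v_j:\ \max\{0,k-M+1\}\le j\le k\}.\tag{3}$$

The *average rule* is

$$R_k(v)=\max\{v_k,C_k(v)\},\qquad C_{k+1}(v)=\Big(1-\frac1{Q_{k+1}}\Big)C_k(v)+\frac{v_{k+1}}{Q_{k+1}},\tag{4}$$

where $C_0(v)=v_0$, $Q_0=1$, $Q_{k+1}=\tilde\eta_kQ_k+1$ and $0\le\tilde\eta_k\le\eta_{max}<1$. Put $T=M$ for (3) and $T=1/(1-\eta_{max})$ for (4), so that $1\le Q_k\le T$. In both cases $R_k$ is nondecreasing in each entry and commutes with the addition of a constant. Also $v_k\le R_k(v)\le\max_{j\le k}v_j$. The method uses

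$$\tilde C_k=R_k(v),\qquad v_j=\hat f_{N_j}(x_j).\tag{5}$$

Let $\hat\sigma_N^2(x)=\frac1{N-1}\sum_{i\le N}(F(x,\xi_i)-\hat f_N(x))^2$, and let $\alpha_\delta>0$ be the Gaussian quantile for the confidence level $\delta\in(0,1)$. The lack of precision and the associated threshold are

$$\varepsilon_\delta^N(x)=\alpha_\delta\frac{\hat\sigma_N(x)}{\sqrt N},\qquad \pi_N(x)=d\,\varepsilon^N_\delta(x),\tag{6}$$

where $d\in(0,1]$. The sample size is updated as follows, with a parameter $\nu_1\in(0,1)$.

**ALGORITHM 1.**

**S1** Set $N=N_k$, apply one of the following cases, and call the result $N_k^+$.

1. If $m_k\ge\pi_{N_k}(x_k)$, lower $N$ by one as long as $m_k>\pi_N(x_k)$ and $N>N_k^{min}$.
2. If $\nu_1\pi_{N_k}(x_k)\le m_k<\pi_{N_k}(x_k)$, raise $N$ by one as long as $m_k<\pi_N(x_k)$ and $N<N_{max}$.
3. If $m_k<\nu_1\pi_{N_k}(x_k)$, set $N=N_{max}$.

**S2** Set $N_{k+1}=N_k^+$ if $N_k^+\ge N_k$, or if the following quotient is defined and

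$$\left|\frac{\hat f_{N_k^+}(x_k)-\hat f_{N_k^+}(x_{k+1})}{\hat f_{N_k}(x_k)-\hat f_{N_k}(x_{k+1})}-1\right|<\frac{N_k-N_k^+}{N_k}.\tag{7}$$

Otherwise set $N_{k+1}=N_k$.

**S3** Set $N_{k+1}^{min}=N_{k+1}$ if $N_{k+1}>N_k$, the size $N_{k+1}$ was used earlier, and

$$\frac{\hat f_{N_{k+1}}(x_h)-\hat f_{N_{k+1}}(x_{k+1})}{k+1-h}<\frac{N_{k+1}}{N_{max}}\varepsilon_\delta^{N_{k+1}}(x_{k+1}),\tag{8}$$

where $h$ is the iteration at which its previous period of use began. Otherwise set $N_{k+1}^{min}=N_k^{min}$.

**ALGORITHM 2.**

**S0** Choose $x_0$ and $2\le N_0=N_0^{min}\le N_{max}$. Set $k=0$.

**S1** Choose $p_k$, compute $\alpha_k$ from (2) and (5), and set $x_{k+1}=x_k+\alpha_kp_k$.

**S2** Compute $N_{k+1}$ and $N_{k+1}^{min}$ by Algorithm 1. Increase $k$ and return to S1.

The following assumptions make the line search finite.

**A 1.** *Each $F(\cdot,\xi)$ is differentiable, its gradient is Lipschitz continuous on bounded sets, and $\phi^*>-\infty$.*

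**A 2.** *There are $c_1,c_2>0$ such that $p_k^Tg_k\le-c_1\|g_k\|^2$ and $\|p_k\|\le c_2\|g_k\|$ for all $k$.*

## 3 General sample

In this section the sample is an arbitrary finite list and no convexity is assumed. The Polyak–Łojasiewicz inequality is imposed on $\phi$ only.

**A 3.** *The set $X$ is closed and convex. The gradients $\nabla\hat f_N$, $N_0\le N\le N_{max}$, are Lipschitz continuous on $X$ with constant $L>0$. There is $\mu>0$ such that $\|\nabla\phi(x)\|^2\ge2\mu(\phi(x)-\phi^*)$ on $X$.*

We say that $X$ *covers the level* $\Omega$ if $x+p\in X$ whenever

$$\phi(x)-\phi^*\le\Omega\quad\text{and}\quad\|p\|\le c_2\max_{N_0\le N\le N_{max}}\|\nabla\hat f_N(x)\|.$$

If this level set is bounded, every sufficiently large ball covers it. We use the constants

$$\begin{gathered}c=\min\Big\{c_1,\frac{2\beta(1-\eta)c_1^2}{Lc_2^2}\Big\},\qquad\Lambda=\frac{Lc_2^2}{2c_1},\qquad K=4+\frac{4\Lambda}\eta,\qquad\lambda=\frac2K,\\ \tau=\frac{\eta}{4(K+1)},\qquad\gamma=\min\Big\{\frac{\eta\mu c}4,\frac1{K+2}\Big\},\qquad\theta=1-\frac\gamma T.\end{gathered}\tag{9}$$

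Note that $\gamma<\lambda<1/2$. The first lemma rests on the usual backtracking estimate, as in [12, Lemma 4.1].

**Lemma 3.1.** *Suppose that A1–A3 hold, that $x_k$ and $x_k+p_k$ belong to $X$, and that (2) is used with any $\tilde C_k\ge\hat f_{N_k}(x_k)$. Then*

$$\|x_{k+1}-x_k\|^2\le\frac{c_2^2}{c_1}m_k,\tag{10}$$

$$\gamma e_k\le\frac\eta4m_k+\frac\gamma\mu\|g_k-\nabla\phi(x_k)\|^2,\tag{11}$$

$$\hat f_{N_k}(x_{k+1})\le(1-\lambda)\tilde C_k+\lambda\hat f_{N_k}(x_k)+\varepsilon_k-\frac\eta2m_k.\tag{12}$$

*Proof.* By A2, $m_k\ge\alpha_kc_1\|g_k\|^2$. Together with $\alpha_k\le1$ and $\|p_k\|\le c_2\|g_k\|$, this gives (10).

If $\alpha_k<1$, the step $\alpha=\alpha_k/\beta$ was rejected, so

$$\eta\alpha p_k^Tg_k<\hat f_{N_k}(x_k+\alpha p_k)-\hat f_{N_k}(x_k)\le\alpha p_k^Tg_k+\frac L2\alpha^2\|p_k\|^2.$$

Hence $\alpha_k\ge2\beta(1-\eta)c_1/(Lc_2^2)$. In all cases $m_k\ge c\|g_k\|^2$. By A3,

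$$\mu e_k\le\tfrac12\|\nabla\phi(x_k)\|^2\le\|g_k\|^2+\|g_k-\nabla\phi(x_k)\|^2,$$

and (11) follows from $\gamma\le\eta\mu c/4$.

Finally, Lipschitz continuity and (10) give $\hat f_{N_k}(x_{k+1})\le\hat f_{N_k}(x_k)+\Lambda m_k$. Add $\lambda$ times this inequality to $1-\lambda$ times (2). Since $(1-\lambda)\eta-\lambda\Lambda=\eta/2$, we obtain (12). ■

The next lemma allows us to treat the two rules together.

**Lemma 3.2.** *Let $k\ge q\ge0$, and let $z_0,\dots,z_k$ and $\zeta_q,\dots,\zeta_{k-1}$ be nonnegative. Suppose that $z_j\le E$ for $j\le q$ and that $z_{j+1}\le(1-\gamma)R_j(z)+\zeta_j$ for $q\le j<k$. Then*

$$z_k\le E_k:=\theta^{k-q}E+\sum_{j=q}^{k-1}\theta^{k-1-j}\zeta_j\qquad\text{and}\qquad R_k(z)\le2E_k.$$

*Proof.* Put $E_j=E$ for $j<q$. Then $E_{j+1}\ge\theta E_j$ for all $j$, and $E_{j+1}=\theta E_j+\zeta_j$ for $j\ge q$.

For the max rule, Bernoulli's inequality gives $\theta^M\ge1-\gamma\ge1/2$. If $j\ge q$ and $z_i\le E_i$ for all $i\le j$, then $R_j(z)\le\theta^{1-M}E_j\le 2E_j$. Hence $z_{j+1}\le\theta E_j+\zeta_j$, and induction applies.

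For the average rule, $R_q(z)\le E$. For $j\ge q$ we have

$$R_{j+1}(z)\le\max\Big\{z_{j+1},\Big(1-\frac1{Q_{j+1}}\Big)R_j(z)+\frac{z_{j+1}}{Q_{j+1}}\Big\}\le\Big(1-\frac\gamma{Q_{j+1}}\Big)R_j(z)+\zeta_j.$$

Since $Q_{j+1}\le T$, it follows that $z_k\le R_k(z)\le E_k$. ■

Sums of this form will be estimated by

$$\sum_{j=0}^{k-1}\theta^{k-1-j}\vartheta^j\le\frac{\vartheta^k}{\vartheta-\theta},\qquad\theta<\vartheta<1.\tag{13}$$

Our upper bounds use only one property of Algorithm 1. Put $\ell_{N_{max}}=0$ and

$$\ell_N=\min_{N_0\le i\le N+1}\ \inf_{x\in X}\pi_i(x),\qquad N_0\le N<N_{max}.\tag{14}$$

**Lemma 3.3.** *If $x_k\in X$ and $m_k\ge0$, then $\ell_{N_{k+1}}\le m_k$.*

*Proof.* The sequence $\ell_N$ is nonincreasing and $N_{k+1}\ge N_k^+$, so it suffices to prove $\ell_{N_k^+}\le m_k$. This is clear if $N_k^+=N_{max}$. If $N_k^+<N_k$, the last decrease in S1 was made because $m_k>\pi_{N_k^++1}(x_k)$. In the remaining cases $m_k\ge\pi_{N_k^+}(x_k)$. ■

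We measure the sampling error by any finite numbers $b_N$ such that

$$|\hat f_N(x)-\phi(x)|\le b_N,\qquad\|\nabla\hat f_N(x)-\nabla\phi(x)\|^2\le\mu b_N\tag{15}$$

for $x\in X$ and $N_0\le N\le N_{max}$. The proof below adds a multiple of $b_{N_k}$ to the function gap. Potentials of this kind are also used in [10, 16]. Here the term $\lambda\hat f_{N_k}(x_k)$ in (12) is what makes such a potential compatible with a nonmonotone rule.

**Theorem 3.1.** *Let $q\ge1$ and*

$$E=m_{q-1}+\max_{j\le q}\max\{\phi(x_j),\hat f_{N_j}(x_j)\}-\phi^*.$$

*Suppose that A1–A3 and (15) hold, with A2 required only for $k\ge q-1$, and that $X$ covers the level $E+\varepsilon$. Suppose also that*

$$b_{N_{k+1}}\le\tau m_k\quad\text{for every }k\ge q-1\text{ such that }x_k\in X.\tag{16}$$

*Then Algorithm 2, with either rule, satisfies*

$$e_k+b_{N_k}\le\theta^{k-q}E+\sum_{j=q}^{k-1}\theta^{k-1-j}\varepsilon_j,\qquad k\ge q.\tag{17}$$

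*If $\varepsilon_k\to0$ R-linearly, then $x_k$ converges R-linearly to a minimizer of $\phi$.*

*Proof.* Let $u_j=\hat f_{N_j}(x_j)-\phi^*$. Define $z_j=E$ for $j<q$ and $z_j=u_j+Kb_{N_j}$ for $j\ge q$. Then $u_j\le z_j$ for all $j$, so $\tilde C_k-\phi^*\le R_k(z)$. If $j\ge q$ and $x_j\in X$, then (15) gives

$$0\le e_j+b_{N_j}\le z_j\le e_j+(K+1)b_{N_j}.\tag{18}$$

The points $x_{q-1}$ and $x_q$ lie in $X$ by the covering property. Thus (16) and (18) yield $z_q\le e_q+\eta m_{q-1}/4\le E$.

We prove by induction on $k\ge q$ that $x_q,\dots,x_k\in X$ and

$$z_{j+1}\le(1-\gamma)R_j(z)+\varepsilon_j,\qquad q\le j<k.\tag{19}$$

This holds for $k=q$. If it holds for $k$, then Lemma 3.2 and (18) give (17) for this $k$. In particular $e_k\le E+\varepsilon$, so $x_k+p_k\in X$ and $x_{k+1}\in X$. Using (15), then (12) and (16), and finally $\lambda K=2$, we obtain

$$\begin{aligned}z_{k+1}&\le\hat f_{N_k}(x_{k+1})-\phi^*+b_{N_k}+(K+1)b_{N_{k+1}}\\&\le(1-\lambda)R_k(z)+\lambda u_k+b_{N_k}-\frac\eta4m_k+\varepsilon_k\\&=(1-\lambda)R_k(z)+\lambda z_k-\Big(b_{N_k}+\frac\eta4m_k\Big)+\varepsilon_k.\end{aligned}\tag{20}$$

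On the other hand, (18), (11) and (15) imply

$$\gamma z_k\le\frac\eta4m_k+\gamma(K+2)b_{N_k}\le\frac\eta4m_k+b_{N_k}.$$

Since $\gamma<\lambda$ and $z_k\le R_k(z)$, it follows that

$$z_{k+1}\le(1-\lambda)R_k(z)+(\lambda-\gamma)z_k+\varepsilon_k\le(1-\gamma)R_k(z)+\varepsilon_k.$$

This completes the induction and proves (17).

Inequality (20) and $z_{k+1}\ge0$ also give $\eta m_k/4\le R_k(z)+\varepsilon_k$. If $\varepsilon_k\to0$ R-linearly, then Lemma 3.2, (13) and (10) show that $\|x_{k+1}-x_k\|\to0$ R-linearly. Hence $x_k$ converges R-linearly, and its limit is a minimizer because $e_k\to0$. ■

Theorem 4.3 of [12] is a special case. Its hypotheses include that $F$ is bounded below and that $\varepsilon_\delta^{N_k}(x_k)$ is eventually bounded away from zero. Under those hypotheses, [12, Lemma 3.3] gives $N_k=N_{max}$ for all large $k$. Taking $q$ large and $b_{N_{max}}=0$ makes (16) trivial, and strong convexity provides a ball $X$ with the required properties.

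When $\mu$ is small, $1-\theta=\eta\mu c/(4T)$. Up to the factor $8T$, this is the quantity $2\eta\mu c$ given by the standard argument for the monotone Armijo method on the full sample.

The advantage of (16) is that the schedule itself can enforce it from the start.

**Corollary 3.1.** *Suppose that A1–A3 hold and that $X$ covers the level $E+\varepsilon$, where $E$ is defined with $q=1$. If (15) holds with $b_N=\tau\ell_N$, then (17) holds with $q=1$.*

*Proof.* Lemma 3.3 gives (16). ■

## 4 Independent sample

We now let $N_{max}$ vary along one infinite random sample.

**A 4.** *The vectors $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, and $F(x,\cdot)$ is measurable with $\operatorname{Var}F(x,\xi)>0$ for every $x$. On each ball, $|F(\cdot,\xi)|$, $\|\nabla F(\cdot,\xi)\|$ and the Lipschitz constant of $\nabla F(\cdot,\xi)$ are bounded uniformly in $\xi$. There is $\mu>0$ such that, almost surely, $\hat f_N$ is $\mu$-strongly convex for all large $N$.*

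**A 5.** *There are $\bar\varepsilon\ge0$ and $\theta_0\in(0,1)$ such that $\varepsilon_k\le\bar\varepsilon\theta_0^k$ for all $k$.*

We call a constant *uniform* if it depends only on $F$, the law of $\xi$, and $x_0,\mu,\eta,\beta,c_1,c_2,T,\bar\varepsilon,\theta_0$. A uniform constant is therefore deterministic and independent of $N_0,N_{max},d,\delta$ and $\nu_1$.

First we fix $X$. Let $G$ bound $|F(x_0,\xi)|$ and $\|\nabla F(x_0,\xi)\|$. Then $\|x_1-x_0\|\le c_2G$ and $m_0\le c_2G^2$. If $\phi$ is $\mu$-strongly convex, then

$$\phi^*\le G,\qquad\phi(x)\ge-G-G\|x-x_0\|+\frac\mu2\|x-x_0\|^2.$$

Consequently, for $q=1$, the number $E$ in Theorem 3.1 is at most a uniform constant $\bar E$. Moreover, a closed ball $X$ about $x_0$ of uniform radius covers the level $\bar E+\varepsilon+2$. We use this ball from now on. Assumption A3 holds on it, and the constants (9) are uniform. We also fix $\vartheta=(1+\max\{\theta,\theta_0\})/2$ and write $x^*$ for the minimizer of $\phi$.

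Let $\psi_N=\sqrt{\ln\ln N/N}$, which decreases for $N\ge16$. We use the following form of the law of the iterated logarithm in $C(X)$; see [14], and [1] for sample average approximations. Let $Y_i$ be independent, identically distributed, centered random functions on $X$ whose absolute values and Lipschitz constants have a deterministic bound. Then there is a deterministic $H_0$ such that, almost surely, $\sup_X|N^{-1}\sum_{i\le N}Y_i|\le H_0\psi_N$ for all large $N$.

**Lemma 4.1.** *Under A1 and A4 there are uniform constants $H,\underline\sigma>0$ with the following property. Almost surely there is $N^*\ge16$ such that, whenever $N^*\le N\le N_{max}$, the function $\phi$ is $\mu$-strongly convex and*

$$|\hat f_N-\phi|\le H\psi_N,\qquad\|\nabla\hat f_N-\nabla\phi\|\le H\psi_N,\qquad\hat\sigma_N\ge\underline\sigma\qquad\text{on }X.\tag{21}$$

*Proof.* Apply the cited law to the centered versions of $F$, of its partial derivatives, and of $F^2$. The first two bounds follow from the triangle inequality and $\psi_{N_{max}}\le\psi_N$. Furthermore, $\hat\sigma_N^2$ converges uniformly on $X$ to $\operatorname{Var}F(\cdot,\xi)$, which is continuous and positive on this compact set. ■

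The condition on $\hat\sigma_{N_0}$ in the next theorem takes the place of the lower bound on the lack of precision assumed in [12]. It holds automatically if $N_0\ge N^*$.

**Theorem 4.1.** *Suppose that A1, A2, A4 and A5 hold, and fix $N_0$. There are uniform constants $a,C>0$ such that the following is true almost surely on the event $\min_X\hat\sigma_{N_0}>0$. For all sufficiently large $N_{max}$, every run of Algorithm 2 with*

$$d\,\alpha_\delta\ge a\sqrt{\ln\ln N_{max}}$$

*satisfies*

$$\frac\mu2\|x_k-x^*\|^2\le e_k\le C\vartheta^k\quad\text{for all }k\ge0,\qquad N_k=N_{max}\quad\text{for all }k\ge C\ln N_{max}.\tag{22}$$

*Proof.* The quantity $(N-1)\hat\sigma_N^2(x)=\min_t\sum_{i\le N}(F(x,\xi_i)-t)^2$ is nondecreasing in $N$. Hence $\min_X\hat\sigma_N>0$ for every $N\ge N_0$. By (14) and (21), there is $\kappa>0$, depending on the sample but not on $N_{max}$, such that

$$\ell_N\ge d\alpha_\delta\min\{\kappa,\ \underline\sigma/\sqrt{2N}\},\qquad N_0\le N<N_{max}.$$

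Choose $N'\ge N^*$ with $\underline\sigma/\sqrt{2N'}\le\kappa$ and $H\psi_{N'}\le\mu$, and let $N_{max}\ge N'$. Put $a=\sqrt2H/(\tau\underline\sigma)$ and $b_N=\tau\ell_N$. Then

$$b_N\ge H\sqrt{\frac{\ln\ln N_{max}}{\max\{N,N'\}}},\qquad N_0\le N<N_{max}.\tag{23}$$

For $N'\le N<N_{max}$ this gives $b_N\ge H\psi_N$ and $\mu b_N\ge H^2\psi_N^2$, so (15) follows from (21). For $N<N'$, the left-hand sides of (15) are bounded by A4, while the right-hand side of (23) tends to infinity with $N_{max}$. For $N=N_{max}$, (15) is trivial. Thus (15) holds for all $N$ once $N_{max}$ is large.

Corollary 3.1, A5 and (13) now give $e_k+b_{N_k}\le C\vartheta^k$ for $k\ge1$, with a uniform $C\ge\bar E\ge e_0$. The bound on $\|x_k-x^*\|$ follows from strong convexity. By (23), $b_N\ge H/\sqrt{N_{max}}$ for every $N<N_{max}$. Hence $N_k=N_{max}$ whenever $k\ge1$ and $C\vartheta^k<H/\sqrt{N_{max}}$. Enlarging $C$ completes the proof. ■

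Next we show that the growth of the quantile is needed. Consider

$$F(x,\xi)=\tfrac12x^2+\xi,\qquad x\in\mathbb R,\qquad\xi\text{ uniform on }[-1.1,-1]\cup[1,1.1].\tag{24}$$

This problem satisfies A1 and A4, and almost surely $\hat\sigma_N>0$ for all $N\ge2$. All the functions $\hat f_N$ have the same gradient and the same minimizer. We use either the max rule with $M\ge2$, in which case we put $w=1$, or the average rule with constant $\tilde\eta_k=\tilde\eta\in(0,1)$, in which case we put $w=\tilde\eta(1-\tilde\eta)/(1+\tilde\eta)$.

**Theorem 4.2.** *Consider (24) with one of these rules and $x_0=3/w$. Fix $\eta\le1/2$, $\nu_1\le1/2$ and any $N_0,d,\beta,\{\varepsilon_k\}$. Call a run of Algorithm 2 admissible if its directions, which may depend on the sample, satisfy A2 with $c_1=1/7$ and $c_2=4$. Almost surely the following statements hold.*

1) *For every fixed $\delta$ there is $c_0>0$, depending on the sample, such that for all large $N_{max}$ some admissible run has $e_k\ge c_0$ and $N_k<N_{max}$ for $3\le k\le c_0N_{max}$.*

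2) *Let $W=\exp\sqrt{\ln N_{max}}$. For infinitely many $N_{max}$, and for every $\delta$ with*
$$d\le d\alpha_\delta\le\frac w{10}\sqrt{\ln\ln N_{max}},$$
*some admissible run has $e_k\ge1/W$ and $N_k<N_{max}$ for $3\le k\le N_{max}/W^3$.*

*Proof.* Let $\bar\xi_N$ be the sample mean and $\sigma^2=\operatorname{Var}\xi\ge1$. Then $\hat f_N(x)=x^2/2+\bar\xi_N$, $g_k=x_k$ and $e_k=x_k^2/2$. The threshold $\pi_N$ does not depend on $x$. We construct a run whose sample size alternates between two values $P$ and $2P$.

*Properties of the sample.* Almost surely $\bar\xi_N\to0$ and $\hat\sigma_N\to\sigma$. The numbers $V_N=(N-1)\hat\sigma_N^2$ satisfy $V_{N+1}-V_N=\frac N{N+1}(\xi_{N+1}-\bar\xi_N)^2$. Since $\xi^2\le1.21$, for large $N$ we have

$$\frac{\pi_{N+1}^2}{\pi_N^2}=\frac{N-1}{N+1}\,\frac{V_{N+1}}{V_N}\le\frac{N-1}{N+1}\Big(1+\frac{1.3}N\Big)\le1-\frac{0.6}N.$$

Thus $\pi_N\ge(1+0.3/N)\pi_{N+1}$ for large $N$. Also $\pi_N>0$ and $\pi_N\to0$. Put $\omega=1/(8P)$. For all $P$ beyond an index independent of $\delta$ and $N_{max}$, we therefore have $P>N_0$ and

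$$\pi_N>\pi_P\quad(N_0\le N<P),\qquad\pi_{N+1}<\pi_N\quad(N\ge P),\tag{25}$$

$$\pi_N>(1+\omega)\pi_{N+1}\quad(P\le N<2P),\tag{26}$$

$$\pi_P\le1.6\,\pi_{2P},\qquad\pi_P\le\frac{1.1\,d\alpha_\delta\sigma}{\sqrt P},\qquad\pi_{2P}\ge\frac{d\alpha_\delta}{2\sqrt P}.\tag{27}$$

Let $D_P=\bar\xi_P-\bar\xi_{2P}$. We claim that $D_P\ge\sigma\psi_P/3$ for infinitely many $P$. Otherwise, since $\psi_{2N}\le\frac34\psi_N$ for large $N$, we would have

$$\bar\xi_P=\sum_{j\ge0}D_{2^jP}\le\frac43\sigma\psi_P$$

for all large $P$. This contradicts the Hartman–Wintner law [9], by which $\limsup\bar\xi_P/\psi_P=\sqrt2\,\sigma$ almost surely.

Take a large $P$ with $D_P\ge\sigma\psi_P/3$, and suppose that

$$d\alpha_\delta\le0.15\,w\sqrt{\ln\ln P},\qquad N_{max}\ge1152P^2/d.\tag{28}$$

By (27), $\pi_P\le0.165\,w\sigma\psi_P$. Hence $wD_P\ge2\pi_P$, and $7\pi_P\le1$ because $P$ is large. We will construct an admissible run such that

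$$N_k\le2P\quad\text{and}\quad e_k\ge\frac{d\alpha_\delta}{36\sqrt P}\qquad\text{for }3\le k\le\frac{dN_{max}}{576P^2}.\tag{29}$$

*The iterates.* Define $r\in(0,1)$ and $J\ge1$ by

$$r^{-2}=1+\frac{72P}{dN_{max}},\qquad J=\Big\lfloor\frac{dN_{max}}{1152P^2}\Big\rfloor.$$

Then $r^{-2J}\le\exp(\omega/2)\le1+\omega$, and in particular $r>2/3$. By (26) and (27), $\pi_P/((1+\omega)\pi_{2P})$ lies in $(1,1.6]$. The function $s(s+r)/(1-s)$ is below $1$ at $s=1/3$ and above $2$ at $s=2/3$. Hence there are $s\in(1/3,2/3)$ and $y>0$ with

$$(1-s)y^2=(1+\omega)\pi_{2P},\qquad s(s+r)y^2=\pi_P.$$

The first equation gives $y^2\le3\pi_P$. Set

$$x_{3+2j}=(-r)^jy,\qquad x_{4+2j}=s\,x_{3+2j},\qquad0\le j\le J.$$

All these points satisfy $x_k^2\ge\pi_{2P}/9$. Define $x_1>x_2>x_3$ by $x_i(x_i-x_{i+1})=\pi_P$ for $i=2,1$. Then $x_i^2\le x_{i+1}^2+2\pi_P$, so $x_1^2\le7\pi_P\le1$.

For $k<4+2J$ take $p_k=x_{k+1}-x_k=-t_kg_k$, and afterwards take $p_k=-g_k/2$. We have

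$$t_0\in[\tfrac12,1),\qquad t_1,t_2\in[\tfrac17,1),\qquad t_{3+2j}=1-s,\qquad t_{4+2j}=1+r/s<4.$$

So the directions are admissible. It remains to verify that the unit steps are accepted and that the sample size alternates.

*The first three steps.* Since $\eta\le1/2$, a unit step with $t_k\le1$ satisfies the monotone Armijo condition, and hence (2), for every sample size. Since $|x_{k+1}|\ne|x_k|$, the left-hand side of (7) is zero, so every proposed decrease of the sample size is accepted.

As $m_0>\pi_P$, either $N_1\le P$ or $N_1=N_{max}$. Next, $m_1=m_2=\pi_P$. By (25), this value of $m_k$ sends a size below $P$ to $P$ or $N_{max}$, and it sends $P$ and $N_{max}$ to $P$ as long as $N_k^{min}=N_0$. Each increase in these steps is to a previously unused size, so the lower bound does stay at $N_0$. Thus $N_3=P$, and the size $2P$ has not been used.

*The cycle.* We show by induction that, for $3\le k\le4+2J$, the size $N_k$ is $P$ for odd $k$ and $2P$ for even $k$, and that $N_k^{min}=N_0$.

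Let $k=3+2j$ with $j\le J$. The unit step is accepted, and (26) gives

$$m_k=r^{2j}(1+\omega)\pi_{2P}\in[\pi_{2P},\pi_{2P-1}).$$

By (25) and (27), $\nu_1\pi_P\le m_k<\pi_P$. Case 2 of Algorithm 1 applies and gives $N_{k+1}=2P$. For $j=0$ this size is new. For $j\ge1$ we have $h=k-1$, and the left-hand side of (8) is

$$\frac14(r^{-2}-1)x_{k+1}^2\ge\frac{2P}{dN_{max}}\pi_{2P}=\frac{2P}{N_{max}}\varepsilon_\delta^{2P}.$$

So the lower bound is not raised.

Let $k=4+2j$ with $j<J$. The stored values in (5) satisfy $v_i\ge\bar\xi_{2P}$ for $3\le i\le k$, and $v_{k-1}\ge\bar\xi_{2P}+D_P$. For the max rule this gives

$$\tilde C_k\ge\bar\xi_{2P}+wD_P.\tag{30}$$

For the average rule, $1-1/Q_i\ge\tilde\eta/(1+\tilde\eta)\ge w$ for $i\ge1$. Hence $C_2(v)\ge w^2x_0^2/2-1.1\ge\bar\xi_{2P}$. The number $C_k(v)$ is a convex combination of $C_2(v),v_3,\dots,v_k$ in which $v_{k-1}$ has weight $(1-1/Q_k)/Q_{k-1}\ge w$. So (30) holds again.

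For the unit step, $m_k=r^{2j}\pi_P\in(\pi_{P+1},\pi_P]$, and

$$\hat f_{2P}(x_{k+1})+\eta m_k\le\bar\xi_{2P}+\frac{y^2}2+\frac{\pi_P}2\le\bar\xi_{2P}+2\pi_P\le\tilde C_k.$$

The step is accepted, and case 1 of Algorithm 1 gives $N_{k+1}=P$. This completes the induction. Now (29) follows from $e_k\ge\pi_{2P}/18$, (27) and $4+2J\ge dN_{max}/(576P^2)$.

*Conclusion.* For 1), fix one $P$ as above that satisfies the first inequality in (28), and apply (29) for all large $N_{max}$. For 2), let $P$ run through the infinitely many values found above and take $N_{max}=\lceil\exp(\ln^2P)\rceil$. Then $W\ge P$, and $\ln\ln N_{max}\le2.25\ln\ln P$ for large $P$. Thus (28) holds, and (29) implies the statement once $P$ is large. ■

By 1), for a fixed confidence level and any fixed $\vartheta<1$, a constant $C$ such that $e_k\le C\vartheta^k$ along all admissible runs must be exponentially large in $N_{max}$. Since $W=N_{max}^{o(1)}$, statement 2) shows that Theorem 4.1 becomes false for (24) if $a$ is replaced by $w/10$. The order $\sqrt{\ln\ln N_{max}}$ is therefore sharp.

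## 5 Shifted reference values

The cycle in Theorem 4.2 is driven by the difference $\bar\xi_P-\bar\xi_{2P}$, which carries no information about the iterates. Such differences can be removed by evaluating all stored iterates again on the current sample. That approach, due to Hafshejani et al., is discussed in [7] and requires additional evaluations. Instead, we accumulate only differences taken on a common sample. We replace (5) by

$$\tilde C_k=\hat f_{N_k}(x_k)+R_k(v)-v_k,\qquad v_0=0,\qquad v_{k+1}=v_k+\hat f_{N_k}(x_{k+1})-\hat f_{N_k}(x_k).\tag{31}$$

Equivalently, all stored values are shifted by $\hat f_{N_{k+1}}(x_{k+1})-\hat f_{N_k}(x_{k+1})$ when the sample changes. Both numbers are already computed by Algorithm 2. The rule is still nonmonotone, and $\tilde C_k\ge\hat f_{N_k}(x_k)$.

**Theorem 5.1.** *Suppose that A1, A2, A4 and A5 hold. There is a uniform constant $C$ with the following property. For any fixed $d$ and $\delta$, almost surely there is $N'$ such that, whenever $N'\le N_0\le N_{max}$, every run of Algorithm 2 with (31) in place of (5) satisfies (22).*

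*Proof.* Define the uniform constants

$$\Gamma=\frac1{\vartheta-\theta},\quad c_3=2c_2\sqrt{\frac\mu{\eta c_1}},\quad c_4=1+2c_3\Gamma,\quad B=\bar E+1+\Gamma\bar\varepsilon,\quad\omega=\frac1{2c_4\Gamma B}<1.$$

In this proof only the gradient error matters. Put $b_N=H^2\psi_N^2/\mu$ for $N<N_{max}$ and $b_{N_{max}}=0$. If $N_0\ge N^*$, then the second inequality in (15) holds, and $\ell_N\ge d\alpha_\delta\underline\sigma/\sqrt{2N}$ for $N<N_{max}$. Since $\sqrt N\psi_N^2\to0$, there is $N'\ge N^*$, independent of $N_{max}$, such that $N_0\ge N'$ implies

$$b_N\le\omega^2\min\{1,\eta\ell_N/4\},\qquad N_0\le N\le N_{max}.\tag{32}$$

Let

$$z_0=e_0+1,\qquad z_{j+1}=e_{j+1}+\frac\eta4m_j,\qquad r_j=(v_{j+1}-v_j)-(e_{j+1}-e_j).$$

We first compare the reference values of $v$ and $e=(e_j)$, and show that

$$R_i(v)-v_i\le R_i(e)-e_i+2\sum_{j<i}\theta^{i-j}|r_j|.\tag{33}$$

For the max rule this follows from $v_l-v_i=e_l-e_i-\sum_{j=l}^{i-1}r_j$ and $\theta^M\ge1/2$. For the average rule, let $\Delta_i=(C_i(v)-v_i)-(C_i(e)-e_i)$. Then $\Delta_0=0$ and

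$$\Delta_i=(1-1/Q_i)(\Delta_{i-1}-r_{i-1}).$$

Since $1-1/Q_i\le\theta$, we get $|\Delta_i|\le\sum_{j<i}\theta^{i-j}|r_j|$, which implies (33).

We now prove by induction on $k\ge1$ that $x_j$ and $x_j+p_j$ lie in $X$ for all $j<k$. This is true for $k=1$ because $e_0\le\bar E$. Assume it for some $k$. Then $x_k\in X$ by convexity. Lemma 3.3 and (32) give $b_{N_j}\le\omega^2z_j$ for $j\le k$. The number $r_j$ is the increment of $\hat f_{N_j}-\phi$ from $x_j$ to $x_{j+1}$. Hence (10) yields

$$|r_j|\le\sqrt{\mu b_{N_j}}\,\|x_{j+1}-x_j\|\le c_3\omega\sqrt{z_jz_{j+1}},\qquad j<k.\tag{34}$$

For $i<k$, inequality (12) reads

$$v_{i+1}-v_i\le(1-\lambda)(R_i(v)-v_i)+\varepsilon_i-\frac\eta2m_i.$$

By (11), $\eta m_i/4\ge\gamma e_i-b_{N_i}$. Combining these inequalities with (33), we obtain

$$z_{i+1}\le(1-\lambda)R_i(e)+(\lambda-\gamma)e_i+\varepsilon_i+\zeta_i\le(1-\gamma)R_i(z)+\varepsilon_i+\zeta_i,$$

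where $\zeta_i=b_{N_i}+2\sum_{j\le i}\theta^{i-j}|r_j|$.

Let $S=\max_{j\le k}z_j\vartheta^{-j}$. By (34) and (13), $\zeta_i\le c_4\omega S\vartheta^i$ for $i<k$. Lemma 3.2 with $q=0$, followed by (13), gives

$$z_i\le\theta^iz_0+\sum_{j<i}\theta^{i-1-j}\varepsilon_j+\frac S{2B}\vartheta^i,\qquad i\le k.\tag{35}$$

Dividing by $\vartheta^i$ and using A5 shows that $S\le B+S/(2B)$. Since $B\ge1$, we have $S\le2B$. Substituting this into (35) gives $e_k\le z_k\le\bar E+\varepsilon+2$. The set $X$ covers this level, so $x_k+p_k\in X$ and the induction is complete.

We have shown that $e_k$ and $b_{N_k}$ are at most $2B\vartheta^k$ for all $k$. Finally, $b_N\ge H^2/(\mu N_{max})$ for $N_0\le N<N_{max}$. Hence $N_k=N_{max}$ whenever $2B\vartheta^k<H^2/(\mu N_{max})$, and (22) follows. ■

The rules (31) and (5) coincide when $M=1$. They also coincide for the average rule if $\tilde\eta_k=0$ whenever $N_{k+1}\ne N_k$. Theorem 5.1 therefore covers these two instances of the original method. Theorem 4.2 holds for every $N_0$, so the stall it exhibits is caused by carrying function values across a change of sample. On problem (24), with a fixed confidence level and a large fixed $N_0$, passing from $M=1$ to $M=2$ raises the worst-case time needed to settle at $N_{max}$ from $O(\ln N_{max})$ to at least a multiple of $N_{max}$.

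## 6 Conclusions

The R-linear convergence theorem of [12] has been extended to an explicit estimate that also holds while the sample size oscillates, provided that the sampling error is small relative to the predicted decrease. In the strongly convex setting of Section 4, the estimate holds from the first iteration with constants independent of $N_{max}$ if the quantile is a large enough multiple of $\sqrt{\ln\ln N_{max}}$. This order cannot be lowered. With shifted reference values and a large enough initial sample, any fixed quantile suffices.

The bounds count iterations rather than evaluations of $F$, and the constants have not been optimized. In particular, the constant $a$ is large when $\eta$ is small, and the required sizes of $N_{max}$ in Theorem 4.1 and of $N_0$ in Theorem 5.1 depend on the sample. The lower bound is a worst case over the directions allowed by A2. We have not determined whether spectral or quasi-Newton directions can produce the same delay.

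## References

[1] D. Banholzer, J. Fliege, R. Werner, On rates of convergence for sample average approximations in the almost sure sense and in mean, *Math. Program. 191 (2022), pp. 307–345.*

[2] F. Bastin, C. Cirillo, P. L. Toint, An adaptive Monte Carlo algorithm for computing mixed logit estimators, *Comput. Manag. Sci. 3 (2006), pp. 55–79.*

[3] S. Bellavia, N. Krklec Jerinkić, G. Malaspina, Subsampled nonmonotone spectral gradient methods, *arXiv:1812.06822.*

[4] R. Byrd, G. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, *Math. Program. 134 (2012), pp. 127–155.*

[5] Y. H. Dai, On the nonmonotone line search, *J. Optim. Theory Appl. 112 (2002), pp. 315–330.*

[6] M. P. Friedlander, M. Schmidt, Hybrid deterministic-stochastic methods for data fitting, *SIAM J. Sci. Comput. 34 (2012), pp. A1380–A1405.*

[7] L. Galli, H. Rauhut, M. Schmidt, Don't be so monotone: relaxing stochastic line search in over-parameterized models, *NeurIPS 2023, arXiv:2306.12747.*

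[8] L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal. 23 (1986), pp. 707–716.*

[9] P. Hartman, A. Wintner, On the law of the iterated logarithm, *Amer. J. Math. 63 (1941), pp. 169–176.*

[10] B. Jastrzębski, A stochastic gradient method with self-piloted sample sizes, *arXiv:2612.28818.*

[11] N. Krejić, N. Krklec, Line search methods with variable sample size for unconstrained optimization, *J. Comput. Appl. Math. 245 (2013), pp. 213–231.*

[12] N. Krejić, N. Krklec Jerinkić, Nonmonotone line search methods with variable sample size, *Numer. Algorithms 68 (2015), pp. 711–739.* Statement numbers refer to the version of April 21, 2014.

[13] N. Krejić, N. Krklec Jerinkić, Spectral projected gradient method for stochastic optimization, *J. Global Optim. 73 (2019), pp. 59–81.*

[14] M. Ledoux, M. Talagrand, Probability in Banach Spaces, *Springer, 1991.*

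[15] D. H. Li, M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optim. Methods Softw. 13 (2000), pp. 181–201.*

[16] C. Paquette, K. Scheinberg, A stochastic line search method with convergence rate analysis, *arXiv:1807.07994.*

[17] Y. Qian, T. Tao, S. Pan, H. Qi, Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems, *arXiv:2406.05740.*

[18] Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka–Łojasiewicz property, *arXiv:2504.11385.*

[19] H. Zhang, W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim. 14 (2004), pp. 1043–1056.*
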